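\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,tcolorbox}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\pairs}{\textnormal{PAIRS}}
\newcommand{\cons}{\textnormal{CONS}}
\newcommand{\av}{\textnormal{AV}}
\newcommand{\cc}{\textnormal{CC}}
\newcommand{\ejr}{\textnormal{EJR}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\OPT}{\textnormal{OPT}}
\newcommand{\dvci}{\delta_{\mathrm{VCI}}}
\newcommand{\dtb}{\delta_{\mathrm{TB}}}
\newcommand{\bicri}{\textnormal{\textsc{BiCri-Voting}}}

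\title{Bridging in Participatory Budgeting Beyond Interval Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bridging objectives PAIRS and CONS count the pairs of voters that funded
projects connect, directly or through chains of approvals. Neoh et al.\
maximize both in polynomial time on voter--candidate interval (VCI) profiles,
and in XP time when an unknown set of \(d\) projects must be deleted to reach
VCI. We extend polynomial time, with arbitrary costs, to the strictly larger
domain of totally balanced profiles. At distance \(d\) from VCI, and with no
deletion set supplied, we maximize PAIRS in \(10^d\) times polynomial time.
The Exponential Time Hypothesis rules out \(2^{o(d)}\) in place of \(10^d\).
In the same setting we approximate CONS within \(1-\varepsilon\) in
\(2^{O(d\log d)}\varepsilon^{-d/2}\) times polynomial time. We also answer
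their question about joint bridging and representation guarantees under unit
costs. On general profiles the problem stays \(\Theta_2^P\)-complete for
Approval Voting and Chamberlin--Courant, and \(\Sigma_2^P\)-complete for
Extended Justified Representation, even when both guarantees are exact.
\end{abstract}

\section{Introduction}

A public budget can represent every group in a town and still fund nothing
that two groups share. \citet{dong} proposed two scores that detect this in
committee elections. \pairs{} is the number of voter pairs with an approved
winner in common. \cons{} is the number of pairs joined by a chain of such
links. Both are NP-hard to maximize, and both become tractable when voters and
candidates are intervals on a line, the voter--candidate interval (VCI)
domain.

\citet{neoh} carried these objectives to participatory budgeting (PB), where
projects have costs. They proved that VCI profiles remain tractable, and
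extended their algorithms to profiles that become VCI after \(d\) projects are
deleted. They also classified the problem of meeting a bridging guarantee and
a representation guarantee in a given election.

Their results rest on three assumptions. The polynomial algorithms sweep along
a line, so they do not cover a town whose main road forks. The fixed-parameter
algorithm for \pairs{} must be told which \(d\) projects to delete. Otherwise
it searches through about \(m^d\) subsets of the \(m\) projects. Finally, the
hardness proofs need projects of different costs, and \citet{neoh} leave the
unit-cost case open. We weaken the first assumption and remove the other two.

\subsection{Our Contribution}
In Section~\ref{sec:algorithms}, we maximize \pairs{} and \cons{} in
polynomial time on \emph{totally balanced} profiles, for arbitrary costs
(Theorem~\ref{thm:tb}). This domain contains VCI and its analogue on tree
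networks, and it contains profiles at deletion distance \(\Omega(m)\) from
VCI. The algorithm computes all attainable combinations of \pairs{}, \cons{},
Approval Voting (\av) and Chamberlin--Courant (\cc) scores.

In Section~\ref{sec:nearly}, the larger domain lets us dispense with a
supplied deletion set. If some \(d\) deletions yield VCI, we find at most
\(d\) deletions that yield a totally balanced profile, in time
\(10^d\poly(|I|)\) on an instance \(I\) (Theorem~\ref{thm:deletion}). This
improves \pairs{} from XP to single-exponential fixed-parameter time in the
deletion distance (Theorem~\ref{thm:pairs}). Under the Exponential Time
Hypothesis (ETH), only the base of the exponential can be improved. For
\cons{} we obtain a fixed-parameter approximation scheme
(Theorem~\ref{thm:cons}). We do not settle whether exact maximization of
\cons{} is fixed-parameter tractable in \(d\).

In Section~\ref{sec:bicriteria}, we classify joint feasibility under unit
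costs for all six pairings of \pairs{} or \cons{} with \av{}, \cc{} or
Extended Justified Representation (\ejr). For \av{} and \cc{}, the reduction
of \citet{neoh} uses thresholds that depend on the instance. Ours shows that
it is already \(\Theta_2^P\)-complete to decide whether the two scores have a
common maximizer.

\section{Related Work}

\paragraph{Bridging Objectives.}
The closest works are \citet{dong} and \citet{neoh}. We keep three of their
ideas: tracking the size of one unfinished component, storing the least cost
of each score, and enumerating the funded part of a deletion set. Our \ejr{}
reduction adapts the clique gadget of \citet{neoh}. \citet{bielous} study a
different bridging score, based on edge expansion, which is hard to optimize
even on voter-interval profiles.

\paragraph{Totally Balanced Matrices.}
These matrices have long been used in location problems on trees
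\citep{tamir,hoffman}. \citet{broin} solve maximal covering problems on them
by dynamic programming. Since \pairs{} is a coverage function on voter pairs,
that part of Theorem~\ref{thm:tb} is close to their result. \cons{} is not a
coverage function. Our subproblems are a variant of those that
\citet{capelli} uses to count models of \(\beta\)-acyclic formulas, and
Lemma~\ref{lem:last} is a symmetric form of his Theorem~3. We add the
observation that each subproblem meets the rest of an outcome in at most one
component. In social choice, \citet{avramidis} compute Thiele rules on VCI and
on the larger linearly consistent domain.

\paragraph{Finding Deletion Sets.}
\citet{cao} solve interval vertex deletion by first destroying small
obstructions and then using the structure of long holes. We follow this plan
and call their algorithm as a subroutine. \citet{ajay} recently solved chordal
bipartite vertex deletion with parameter dependence \(2^{O(k\log k)}\). We use
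their theorem only for the distance to total balancedness. For the distance to
VCI, our algorithm is independent of theirs and is single-exponential.

\section{Preliminaries}

\subsection{Participatory Budgeting and Objectives}
An instance \(I=(P,A,b,c)\) has a set \(P\) of \(m\) projects with positive
rational costs \(c(p)\), a budget \(b\), and a ballot \(A_v\subseteq P\) for
each voter \(v\) in a set \(N\) of size \(n\). The supporters of \(p\) form
the set \(N_p\). We assume \(N_p\ne\emptyset\), as other projects affect no
score. An outcome \(W\subseteq P\) is \emph{feasible} if
\(\cost(W)=\sum_{p\in W}c(p)\le b\). We write \(I-D\) for the instance without
the projects in \(D\).

An outcome \(W\) \emph{covers} a voter, or a pair of voters, if some
\(p\in W\) has them among its supporters. The covered pairs form a graph on
\(N\). Its connected components, including single voters, are the
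\emph{classes} of \(W\). Then \(\cc(W)\) is the number of covered voters,
\(\pairs(W)\) is the number of covered pairs, and
\[
 \av(W)=\sum_{p\in W}|N_p|,\qquad
 \cons(W)=\sum_{B\text{ a class of }W}\binom{|B|}{2}.
\]
For a score \(f\), let \(\OPT_f\) be its maximum over feasible outcomes. An
outcome achieves \(\alpha\)-\(f\) if \(f(W)\ge\alpha\OPT_f\).

A \emph{violation} of \(\beta\)-\ejr{} is a nonempty coalition
\(S\subseteq N\) with a bundle \(T\subseteq\bigcap_{v\in S}A_v\) such that
\(\cost(T)\le\beta b|S|/n\) and \(\cost(A_v\cap W)<\cost(T)\) for all
\(v\in S\). An outcome with no violation achieves \(\beta\)-\ejr{}, and \ejr{}
means \(1\)-\ejr{}.

\subsection{Preference Domains}
A profile is \emph{VCI} if each voter and project \(z\) can be given a real
interval \(I_z=[L_z,R_z]\) so that \(p\in A_v\) exactly when
\(I_p\cap I_v\ne\emptyset\). The \emph{approval graph} \(G\) is the bipartite
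graph on \(N\cup P\) with an edge \(vp\) whenever \(p\in A_v\).

\begin{definition}[Total Balancedness]
A \emph{cycle} of a profile consists of \(k\ge3\) distinct projects
\(p_1,\dots,p_k\) and voters \(v_1,\dots,v_k\) with
\(A_{v_i}\cap\{p_1,\dots,p_k\}=\{p_i,p_{i+1}\}\), where \(p_{k+1}=p_1\). A
profile is \emph{totally balanced} if it has no cycle. Equivalently, \(G\) has
no induced cycle on six or more vertices.
\end{definition}

\begin{fact}[\citealp{hoffman,lubiw}]\label{fact:gamma}
A profile is totally balanced if and only if its voters and its projects can
be ordered so that, for all voters \(u<v\) and projects \(p<q\),
\begin{equation}\label{eq:gamma}
 up,\ uq,\ vp\in E(G)\quad\Longrightarrow\quad vq\in E(G).
\end{equation}
Such orders can be found in polynomial time.
\end{fact}

Linear consistency is condition~\eqref{eq:gamma} without the premise
\(up\in E(G)\), so linearly consistent profiles are totally balanced. The
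\emph{deletion distances} \(\dvci(I)\) and \(\dtb(I)\) are the least sizes of
a set \(D\subseteq P\) for which \(I-D\) is VCI or totally balanced,
respectively. The first claim below goes back to \citet{tamir}.
Appendix~\ref{app:domains} includes a short proof.

\begin{proposition}\label{prop:domains}
Suppose each voter and project \(z\) has a position \(x_z\) on a tree with
edge lengths and a radius \(r_z\ge0\), and that \(p\in A_v\) exactly when
\(\operatorname{dist}(x_p,x_v)\le r_p+r_v\). Then the profile is totally
balanced. In particular, \(\dtb\le\dvci\). There are arbitrarily large
profiles with \(\dtb=0\) and \(\dvci\ge m/7\).
\end{proposition}

\subsection{Complexity Classes and Deletion Algorithms}
A problem with parameter \(k\) is fixed-parameter tractable (FPT) if it can be
solved in time \(g(k)\poly(|I|)\) for a computable \(g\). XP allows the degree
of the polynomial to depend on \(k\). We write \(\Theta_2^P\) for polynomial
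time with parallel NP queries, and \(\Sigma_2^P=\mathrm{NP}^{\mathrm{NP}}\).
ETH implies that \textsc{Vertex Cover} on a graph \((V,E)\) cannot be solved
in time \(2^{o(|V|)}\) \citep{ipz}.

\begin{fact}[\citealp{cao}]\label{fact:interval}
Given a graph and an integer \(k\), in \(10^k\) times polynomial time one can
find at most \(k\) vertices whose deletion leaves an interval graph, or decide
that there are none.
\end{fact}

\begin{fact}[\citealp{ajay}]\label{fact:cbvd}
Given a bipartite graph and an integer \(k\), in \(2^{O(k\log k)}\) times
polynomial time one can find at most \(k\) vertices whose deletion leaves no
induced cycle on six or more vertices, or decide that there are none.
\end{fact}

\section{Computing Bridging Objectives Beyond the Interval Domain}
\label{sec:algorithms}

\begin{tcolorbox}[title={Bridging maximization}]
\textbf{Input.} A PB instance \(I\) and a score \(f\in\{\pairs,\cons\}\).
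\tcblower
\textbf{Task.} Find a feasible outcome \(W\) with \(f(W)=\OPT_f\).
\end{tcolorbox}

\paragraph{From a line to nested subproblems.}
On a line, a partial outcome meets the remaining projects at one frontier. A
totally balanced profile need not have such a frontier. We instead decide on
one project at a time and let the approval graph fall apart into components.
The orders of Fact~\ref{fact:gamma} ensure that only polynomially many
components can arise.

\begin{theorem}\label{thm:tb}
On totally balanced profiles with arbitrary costs, one can compute in
polynomial time every attainable score vector \((\pairs,\cons,\av,\cc)\),
together with a cheapest outcome attaining it. In particular, \pairs{} and
\cons{} can be maximized in polynomial time.
\end{theorem}
\begin{proof}[Proof sketch]
A \emph{piece} is a component of the subgraph of \(G\) induced by a prefix of
the voters and a prefix of the projects. Let \(p\) be the last project of a
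piece \(K\). If we reject \(p\), we remove it. If we fund \(p\), we remove its
supporters as well. In both cases the remaining components are pieces.

Every voter outside \(K\) who approves a project in \(K\) also approves \(p\).
Once \(p\) is funded, the smaller pieces can therefore reach the rest of the
outcome only through the class containing \(N_p\). It suffices to record how
many voters of a piece join that class, and the score of its other classes.
Appendix~\ref{app:tb} gives the full proof.
\end{proof}

On VCI profiles, the specialized programs of \citet{neoh} have smaller
polynomial running times.

\subsection{Nearly Structured Preferences Without a Deletion Set}
\label{sec:nearly}

Theorem~\ref{thm:tb} means that we need not recover a VCI profile. It is
enough to delete projects until the profile is totally balanced.

\begin{theorem}\label{thm:deletion}
Given \(I\) and an integer \(d\), in time \(10^d\poly(|I|)\) one can either
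find \(D\subseteq P\) with \(|D|\le d\) such that \(I-D\) is totally balanced,
or correctly report that \(\dvci(I)>d\).
\end{theorem}
\begin{proof}[Proof sketch]
We branch until every set of at most five projects induces a VCI profile. A
shortest remaining cycle then appears as an induced cycle in a graph of
co-approved projects, once we ignore the voters who approve the whole cycle.
There are at most \(m^2\) such graphs, and a VCI deletion set makes all of
them interval graphs.

Repairing these graphs separately could use \(d\) deletions each. We process
them in decreasing order of the number of ignored voters. The projects on the
cycles treated in one graph are then twins in every later graph. An exchange
argument shows that all repairs together use at most \(d\) deletions. See
Appendix~\ref{app:deletion}.
\end{proof}

\begin{theorem}\label{thm:pairs}
Given only the instance \(I\), \pairs{} can be maximized in time
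\begin{enumerate}
\item \(10^{d}\poly(|I|)\), where \(d=\dvci(I)\), and
\item \(2^{O(d\log d)}\poly(|I|)\), where \(d=\dtb(I)\).
\end{enumerate}
If a set \(D\) with \(I-D\) totally balanced is supplied, time
\(2^{|D|}\poly(|I|)\) suffices. Within each bound one can also list the
vectors \((\pairs,\av,\cc)\) of all feasible outcomes.
\end{theorem}

\begin{proposition}\label{prop:eth}
Under ETH, neither \pairs{} nor \cons{} can be maximized in time
\(2^{o(d)}\poly(|I|)\), even with unit costs and a supplied VCI deletion set
of size \(d\).
\end{proposition}

For \cons{}, the funded projects of \(D\) can keep \(d\) classes unfinished at
once. Storing their sizes costs a factor \(n^d\), as in \citet{neoh}. We avoid
storing them by the standard device of replacing a convex function with one of
its tangents.

\begin{theorem}\label{thm:cons}
Given only \(I\) and \(\varepsilon\in(0,1]\), a feasible outcome \(W\) with
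\(\cons(W)\ge(1-\varepsilon)\OPT_{\cons}\) can be found in time
\(2^{O(d\log d)}\varepsilon^{-d/2}\poly(|I|)\). Here \(d\) may be taken to be
either \(\dvci(I)\) or \(\dtb(I)\).
\end{theorem}
\begin{proof}[Proof sketch]
Maximizing \cons{} amounts to maximizing the sum of squared class sizes. For
each class that uses a project of \(D\), guess an estimate \(t\) of its size
\(s\) and replace \(s^2\) by \(2ts-t^2\). This expression is additive over the
parts of the class, and it falls short of \(s^2\) by exactly \((s-t)^2\). A
grid of \(O(\sqrt{d/\varepsilon})\) estimates per class suffices. See
Appendix~\ref{app:cons}.
\end{proof}

\begin{corollary}\label{cor:cons}
Let \(d=\dtb(I)\). Without a supplied deletion set, \cons{} can be maximized
exactly in time \(2^{O(d\log d)}n^d\poly(|I|)\). Given \(r\) such that some
optimal outcome has at most \(r\) classes with more than one voter, time
\(2^{O(d\log d)}n^r\poly(|I|)\) suffices.
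\end{corollary}

\section{Feasibility of Bridging and Representation with Unit Costs}
\label{sec:bicriteria}

\citet{neoh} introduced the following problem.

\begin{tcolorbox}[title={Bicriteria feasibility (\bicri)}]
\textbf{Input.} An instance \(I\), objectives \(BR\in\{\pairs,\cons\}\) and
\(REP\in\{\av,\cc,\ejr\}\), and rationals \(\alpha,\beta\in[0,1]\).
\tcblower
\textbf{Question.} Does some feasible outcome achieve \(\alpha\)-\(BR\)
together with \(\beta\)-\(REP\)?
\end{tcolorbox}

A list of the feasible score vectors gives both optima and can then be
scanned for a solution. Theorems~\ref{thm:tb} and~\ref{thm:pairs} therefore
have the following consequence.

\begin{corollary}
For \(REP\in\{\av,\cc\}\) and arbitrary costs, \bicri{} is solvable in
polynomial time on totally balanced profiles. If also \(BR=\pairs\), it is FPT
in \(\dtb\), and hence in \(\dvci\).
\end{corollary}

Restricting the costs, in contrast, does not make the problem easier.

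\begin{theorem}\label{thm:theta}
For each \(BR\in\{\pairs,\cons\}\) and \(REP\in\{\av,\cc\}\), \bicri{} is
\(\Theta_2^P\)-complete, even with unit costs and \(\alpha=\beta=1\).
\end{theorem}

\begin{theorem}\label{thm:sigma}
For each \(BR\in\{\pairs,\cons\}\) and \(REP=\ejr\), \bicri{} is
\(\Sigma_2^P\)-complete, even with unit costs and \(\alpha=\beta=1\).
\end{theorem}

\paragraph{Testing membership in a minimum cover.}
For \av{} and \cc{}, a bridging optimum selects a minimum vertex cover of a
graph and spends the rest of the budget on filler projects. Every
representation optimum selects one distinguished vertex. A common maximizer
exists exactly when that vertex lies in some minimum cover.

\paragraph{Replacing fractional costs.}
For \ejr{}, \citet{neoh} use small costs to place certain voters just below
the utility that a clique could claim. We reach this utility level with two
blocks of unit-cost projects, which every bridging optimum must contain. We
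then fix the quota \(n/b\) by adding voters. Appendix~\ref{app:bicriteria}
contains both proofs.

\section{Conclusion}
Total balancedness is enough to maximize both bridging objectives in
polynomial time. Because this domain is larger than VCI, it also yields a
single-exponential algorithm for \pairs{} on nearly VCI profiles with no
deletion set supplied. On general profiles, joint feasibility is as hard for
committees as it is for budgets.

The question of \citet{neoh} whether exact \cons{} is FPT in \(\dvci\) remains
open. By Theorem~\ref{thm:cons} and Corollary~\ref{cor:cons}, a hard family
would need a vanishing relative gap and optima with an unbounded number of
nontrivial classes. We also do not know the best base of the exponential in
Theorem~\ref{thm:pairs}.

\clearpage
\appendix
\section{Omitted Proofs for the Algorithms}

\subsection{Proof of Proposition~\ref{prop:domains}}\label{app:domains}
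For \(Y\subseteq N\), the \emph{co-approval graph} \(Q_Y\) has vertex set
\(P\). Two projects are adjacent in it if some voter in \(Y\) approves both.

\begin{lemma}\label{lem:coapproval}
In a VCI profile, \(Q_Y\) is an interval graph for every \(Y\subseteq N\).
\end{lemma}
\begin{proof}
Let \(g(t)=\max\{R_v:v\in Y,\ L_v\le t\}\), with \(\max\emptyset=-\infty\).
Projects \(p\) and \(q\) are adjacent exactly when some \(v\in Y\) has
\(L_v\le\min\{R_p,R_q\}\) and \(R_v\ge\max\{L_p,L_q\}\). Since \(g\) is
nondecreasing, this means \(\max\{L_p,L_q\}\le\min\{g(R_p),g(R_q)\}\). Thus
\(Q_Y\) is the intersection graph of the intervals \([L_p,g(R_p)]\). An empty
interval gives an isolated vertex and can be replaced by a distant point.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:domains}]
Root the tree. Put \(h(z)=\operatorname{depth}(x_z)-r_z\), and let \(a(y,z)\)
be the depth of the lowest common ancestor of \(x_y\) and \(x_z\). Then \(v\)
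approves \(p\) exactly when \(h(v)+h(p)\le2a(v,p)\). Order the voters and the
projects by nonincreasing \(h\). Under the premise of~\eqref{eq:gamma},
\[
 h(v)+h(q)\le2\min\{a(v,p),a(u,p),a(u,q)\}\le2a(v,q),
\]
so \(v\) approves \(q\). Fact~\ref{fact:gamma} gives total balancedness. VCI
is the case where the tree is a path.

Now take seven projects \(z,p_1,p_2,p_3,q_1,q_2,q_3\) and the six ballots
\(\{z,p_i\}\) and \(\{p_i,q_i\}\). The approval graph is a tree. The graph
\(Q_N\) is the subdivided claw, which is not an interval graph. By
Lemma~\ref{lem:coapproval}, a disjoint union of such profiles needs a deletion
in every copy to become VCI.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tb}}\label{app:tb}
Fix orders \(v_1<\dots<v_n\) and \(p_1<\dots<p_m\)
satisfying~\eqref{eq:gamma}. This condition is symmetric in the two sides of
\(G\). Let \(G_{i,j}\) be the subgraph induced by
\(\{v_1,\dots,v_i,p_1,\dots,p_j\}\), where \(0\le i\le n\) and
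\(0\le j\le m\). A \emph{piece} is the vertex set of a component of some
\(G_{i,j}\). There are at most \((n+1)(m+1)(n+m)\) pieces. The \emph{boundary}
\(\partial K\) of a piece consists of the voters outside \(K\) who approve a
project in \(K\).

\paragraph{Splitting a piece.}

\begin{lemma}\label{lem:last}
Let \(K\) be a connected vertex set of \(G\). Suppose \(y\notin K\) has a
neighbor in \(K\) and comes after every vertex of \(K\) on its own side. Then
\(y\) is adjacent to the last vertex of \(K\) on the other side.
\end{lemma}
\begin{proof}
Take a shortest path \(y=x_0,x_1,\dots,x_r\) to that vertex within
\(K\cup\{y\}\). Its length is odd. Suppose \(r\ge3\). We have \(x_0>x_2\). If
\(x_i>x_{i+2}\) and \(i+3\le r\), then \(x_{i+1}>x_{i+3}\), since
otherwise~\eqref{eq:gamma} gives the shortcut \(x_ix_{i+3}\). By induction
\(x_{r-2}>x_r\), contrary to the choice of \(x_r\).
\end{proof}

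\begin{lemma}\label{lem:split}
Let \(K\) be a piece with last project \(p\). Then
\(\partial K\subseteq N_p\). Every component of \(K-p\), and every component
of \(K-(\{p\}\cup N_p)\), is a piece.
\end{lemma}
\begin{proof}
Write \(p=p_j\). Then \(K\) is a component of \(G_{i,j}\) for some \(i\). Each
voter in \(\partial K\) has index greater than \(i\), and so approves \(p\) by
Lemma~\ref{lem:last}. The components of \(K-p\) are components of
\(G_{i,j-1}\).

Let \(K'\) be a component of \(K-(\{p\}\cup N_p)\). If it has no voter, it is
a single project and hence a component of \(G_{0,m}\). Otherwise let
\(v_{i'}\) be its last voter, and let \(K''\) be the component of
\(G_{i',j-1}\) containing \(K'\). Then \(K''\subseteq K-p\). The last voter of
\(K''\) is \(v_{i'}\notin N_p\). Lemma~\ref{lem:last} with \(y=p\) shows that
\(K''\) contains no supporter of \(p\). Hence \(K''=K'\).
\end{proof}

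\paragraph{Calculating the scores.}
Fix a set \(X\) of voters and a set \(\Pi\) of voter pairs. In this proof they
contain all voters and all pairs, and Appendix~\ref{app:pairs} uses other
choices. For a piece \(K\) and \(W\subseteq K\cap P\), define three
\emph{counts}:
\begin{itemize}
\item the score \(\av(W)\);
\item the number of voters in \(X\cap K\) covered by \(W\);
\item the number of pairs in \(\Pi\) that are covered by \(W\) and have a
voter in \(K\).
\end{itemize}
Let \(\mathcal B_K(W)\) be the set of classes of \(W\) contained in \(K\). Let
\(O_K(W)\) be the set of the other voters of \(K\). These are exactly the
voters of \(K\) that \(W\) connects to \(\partial K\).

\begin{lemma}\label{lem:recurrence}
Let \(p\) be the last project of a piece \(K\), and let
\(W\subseteq K\cap P\). Let \(K_1,\dots,K_r\) be the components of \(K-p\) if
\(p\notin W\), and of \(K-(\{p\}\cup N_p)\) if \(p\in W\). Put
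\[
 W_h=W\cap K_h,\qquad O=\bigcup_hO_{K_h}(W_h),\qquad
 \mathcal B=\bigcup_h\mathcal B_{K_h}(W_h).
\]
\begin{enumerate}
\item If \(p\notin W\), each count of \(W\) in \(K\) is the sum of the
corresponding counts of the \(W_h\) in \(K_h\). Moreover, \(O_K(W)=O\) and
\(\mathcal B_K(W)=\mathcal B\).
\item If \(p\in W\), the three counts exceed these sums by \(|N_p|\), by
\(|X\cap K\cap N_p|\), and by the number of pairs in \(\Pi\) that lie in
\(N_p\) and have a voter in \(K\). With \(B=(K\cap N_p)\cup O\),
\[
 \bigl(O_K(W),\mathcal B_K(W)\bigr)=
 \begin{cases}
  (B,\ \mathcal B)&\text{if }\partial K\ne\emptyset,\\
  (\emptyset,\ \mathcal B\cup\{B\})&\text{if }\partial K=\emptyset.
 \end{cases}
\]
\end{enumerate}
All the unions above are disjoint.
\end{lemma}
\begin{proof}
Put \(Z=\partial K\) in the first case and \(Z=N_p\) in the second. Since
\(\partial K\subseteq N_p\), the voters of \(K\cup\partial K\) are partitioned
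into \(Z\) and the voter sets of \(K_1,\dots,K_r\). Every supporter of a
project in \(K_h\) lies in \(K_h\cup Z\), and a voter in \(K_h\) approves no
project of \(W\setminus W_h\).

A covered voter or pair therefore either lies in \(Z\), or meets exactly one
\(K_h\) and is covered by \(W_h\). Each member of \(\mathcal B\) is a class of
\(W\), and each voter in \(O\) is connected to \(Z\). In the first case \(Z\)
is disjoint from \(K\), which gives the claims. In the second case \(p\)
covers all voters and pairs in \(Z\), so \(Z\cup O\) is one class. This class
is contained in \(K\) exactly when \(\partial K=\emptyset\).
\end{proof}

\paragraph{Defining the dynamic program.}
The \emph{record} of \(W\) in \(K\) consists of its three counts, the number
\(|O_K(W)|\), and the sum \(\sum_{B\in\mathcal B_K(W)}\binom{|B|}2\). For each
piece \(K\), a table stores a cheapest \(W\subseteq K\cap P\) for each
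attainable record. We process the pieces by increasing size. A piece with no
project is a single voter, and its table contains only \(W=\emptyset\).

For any other piece, treat the two cases of Lemma~\ref{lem:recurrence}
separately. By Lemma~\ref{lem:split}, the tables of \(K_1,\dots,K_r\) are
available. Starting from the empty set and the zero record, merge these tables
one at a time. Each merge tries all pairs of entries, adds their records, and
keeps a cheapest union for each sum. Then apply the lemma to obtain the record
in \(K\), adding \(p\) to the outcome in the second case. For each record,
keep the cheaper result of the two cases.

\paragraph{Correctness.}
In either case the projects of \(K\) other than \(p\) are partitioned among
the \(K_h\), so the sets \(W_h\) can be chosen independently. By
Lemma~\ref{lem:recurrence}, the record of \(W\) depends only on the case and
on the sum of their records. Keeping one cheapest choice for each partial sum
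thus loses nothing, and the tables are correct by induction.

The components of \(G\) are pieces with empty boundary. Merging their tables
gives, for each vector \((\av,\cc,\pairs,0,\cons)\), a cheapest outcome
attaining it.

\paragraph{Runtime.}
Each coordinate of a record is an integer between \(0\) and
\(\max\{nm,n^2\}\), so the tables have polynomial size. There are polynomially
many pieces, and each needs at most \(2(n+m)\) merges. Every stored cost is a
sum of at most \(m\) input costs. \qed

\subsection{Proof of Theorem~\ref{thm:deletion}}\label{app:deletion}
Call a profile \emph{locally VCI} if its restriction to every set of at most
five projects, keeping all voters, is VCI. Such a restriction has at most
\(32\) distinct ballots, so this property can be tested in polynomial time.

A \emph{hole} of a graph is an induced cycle on at least four vertices.
Interval graphs have no holes. For \(H\subseteq N\), an \emph{\(H\)-hole} is a
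hole \(C\) of \(Q_{N\setminus H}\) such that every voter in \(H\) approves all
of \(C\). A voter outside \(H\) approves a clique of \(Q_{N\setminus H}\).
Within \(C\), such a voter therefore approves at most two projects, and if
two, they are consecutive.

\paragraph{The structure of the remaining cycles.}

\begin{lemma}\label{lem:hole}
A locally VCI profile that is not totally balanced has an \(H\)-hole, where
\(H=N_p\cap N_q\) for two distinct projects \(p,q\).
\end{lemma}
\begin{proof}
Take a cycle of the profile whose project set \(C\) is as small as possible.
VCI profiles are totally balanced, so \(|C|\ge6\). Suppose a voter \(w\)
approves at least two projects of \(C\), but not all. Choose two approved
projects \(a\ne a'\) that bound a nonempty arc of projects not approved by
\(w\). This arc, together with \(a\) and \(a'\), forms a cycle closed by
\(w\). By minimality it contains all of \(C\). Hence \(w\) approves only \(a\)
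and \(a'\) in \(C\), and they are consecutive.

Let \(p,q\in C\) be distinct and not consecutive. Then \(H=N_p\cap N_q\) is
the set of voters who approve all of \(C\). The voters of the cycle lie
outside \(H\), and no voter outside \(H\) creates a chord. Thus \(C\) is an
\(H\)-hole.
\end{proof}

\begin{lemma}\label{lem:inside}
Let \(C\) be an \(H\)-hole of a locally VCI profile. If \(w\notin H\) approves
a project of \(C\), then \(A_w\subseteq A_h\) for every \(h\in H\).
\end{lemma}
\begin{proof}
Suppose \(z\in A_w\setminus A_h\). The set \(B=A_w\cap C\) consists of one
project or two consecutive ones. Let \(a\) and \(a'\) be the projects just
before and just after \(B\) on \(C\). They are distinct because \(|C|\ge4\).
Take a VCI representation of the restriction to \(B\cup\{a,a',z\}\). Both
\(I_a\) and \(I_{a'}\) are disjoint from \(I_w\).

If they lie on opposite sides of \(I_w\), then \(I_h\), which meets both,
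contains \(I_w\). Thus \(h\) approves \(z\), a contradiction.

Otherwise, after reflecting the line and exchanging the names \(a,a'\) if
needed, \(R_{a'}\le R_a<L_w\). Let \(q\in B\) be the neighbor of \(a'\) on
\(C\), and let \(v\notin H\) approve \(a'\) and \(q\). Then \(v\) does not
approve \(a\). Since \(L_v\le R_{a'}\le R_a\), this forces \(R_v<L_a\). The
interval \(I_q\) meets both \(I_v\) and \(I_w\), so it contains \(I_a\). Hence
\(N_a\subseteq N_q\). However, \(a\) has a neighbor on \(C\) other than \(q\).
A voter outside \(H\) who approves \(a\) and that neighbor does not approve
\(q\). This is again a contradiction.
\end{proof}

\begin{lemma}\label{lem:twins}
In a locally VCI profile, let \(H,H'\subseteq N\) with
\(H\not\subseteq H'\). All projects that lie on an \(H\)-hole have the same
closed neighborhood in \(Q_{N\setminus H'}\).
\end{lemma}
\begin{proof}
Let \(p\) lie on an \(H\)-hole. Every voter in the nonempty set
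\(H\setminus H'\) approves \(p\). Every other supporter of \(p\) in
\(N\setminus H'\) lies outside \(H\). By Lemma~\ref{lem:inside}, that
supporter's ballot is contained in each ballot of \(H\setminus H'\). The
closed neighborhood of \(p\) is therefore
\(\bigcup_{h\in H\setminus H'}A_h\), which does not depend on \(p\).
\end{proof}

\paragraph{Repairing a locally VCI profile.}
Suppose the profile is locally VCI and \(k\) deletions are allowed. List the
distinct sets \(N_p\cap N_q\), for \(p\ne q\), as \(H_1,\dots,H_t\) in order
of nonincreasing size. Then \(H_i\not\subseteq H_j\) whenever \(i<j\). Write
\(Q_i=Q_{N\setminus H_i}\). Start with \(S=\emptyset\), and for
\(i=1,\dots,t\) do the following.
\begin{enumerate}
\item Compute the set \(V_i\) of projects that lie on an \(H_i\)-hole disjoint
from \(S\).
\item Use Fact~\ref{fact:interval} to find a smallest \(S_i\subseteq V_i\)
such that \(Q_i[V_i\setminus S_i]\) is an interval graph. Fail if this needs
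more than \(k-|S|\) projects.
\item Add \(S_i\) to \(S\).
\end{enumerate}
For the first step, restrict \(Q_i\) to the projects outside \(S\) that all of
\(H_i\) approve. A vertex lies on a hole of this graph exactly when it has two
nonadjacent neighbors joined by a path whose interior avoids its closed
neighborhood. The whole procedure thus takes time \(10^k\poly(|I|)\).

\begin{lemma}\label{lem:repair}
Let \(I\) be locally VCI. If the procedure does not fail, then \(|S|\le k\)
and \(I-S\) is totally balanced. If \(\dvci(I)\le k\), it does not fail.
\end{lemma}
\begin{proof}
Suppose it does not fail. The size bound is enforced in the second step. If
\(I-S\) were not totally balanced, Lemma~\ref{lem:hole} would give an index
\(i\) and an \(H_i\)-hole disjoint from the final set \(S\). This hole would
lie in \(V_i\setminus S_i\), which induces an interval graph in \(Q_i\). That
is impossible.

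Now suppose \(\dvci(I)\le k\). We show that before round \(i\) there is a set
\(D^*\subseteq P\setminus S\) such that
\begin{equation}\label{eq:invariant}
 |S|+|D^*|\le k
 \quad\text{and}\quad
 Q_j-(S\cup D^*)\text{ is an interval graph for all }j\ge i.
\end{equation}
Before the first round, Lemma~\ref{lem:coapproval} lets us take a minimum VCI
deletion set.

Assume~\eqref{eq:invariant} before round \(i\). Then
\(Q_i[V_i\setminus D^*]\) is an interval graph. So the round does not fail,
and \(|S_i|\le|D^*\cap V_i|\). If \(V_i\subseteq D^*\), replace \(D^*\) by
\(D^*\setminus S_i\). The union \(S\cup D^*\) is the same after the round as
before it.

Otherwise choose \(y\in V_i\setminus D^*\), and replace \(D^*\) by
\(D^*\setminus V_i\). This removes at least \(|S_i|\) projects from \(D^*\),
so the size bound is preserved. Fix \(j>i\). The interval graph
in~\eqref{eq:invariant} contains \(y\). By Lemma~\ref{lem:twins}, every
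project removed from \(D^*\) has the same closed neighborhood as \(y\) in
\(Q_j\). We can restore these projects by giving each a copy of the interval
of \(y\). Deleting \(S_i\) then leaves an interval graph, which
proves~\eqref{eq:invariant} for the next round.
\end{proof}

\paragraph{Branching and runtime.}
While some set of at most five projects induces a profile that is not VCI,
branch on which of them to delete. Abandon a branch that needs more than \(d\)
deletions. When a branch reaches a locally VCI profile after \(i\) deletions,
run the repair procedure with \(k=d-i\).

Any successful branch gives a set \(D\) as required. A VCI deletion set meets
every set on which we branch. So if \(\dvci(I)\le d\), some branch reaches a
locally VCI profile at distance at most \(d-i\), and it succeeds by
Lemma~\ref{lem:repair}. The total time is
\[
 \sum_{i=0}^d5^i\,10^{d-i}\poly(|I|)\le2\cdot10^d\poly(|I|).
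\]
This proves the theorem. \qed

\subsection{Proofs of Theorem~\ref{thm:pairs} and Proposition~\ref{prop:eth}}
\label{app:pairs}

\begin{lemma}\label{lem:find}
For \(d=\dvci(I)\), a set \(D\) with \(|D|\le d\) and \(I-D\) totally balanced
can be found in time \(10^d\poly(|I|)\). For \(d=\dtb(I)\), such a set can be
found in time \(2^{O(d\log d)}\poly(|I|)\).
\end{lemma}
\begin{proof}
For the first claim, run Theorem~\ref{thm:deletion} with parameters
\(0,1,2,\dots\) until it returns a set. For the second, try
\(k=0,1,2,\dots\). Replace each voter by \(k+1\) copies and apply
Fact~\ref{fact:cbvd} to the approval graph. The voters of a cycle have
distinct ballots, so copying voters preserves total balancedness. A solution
therefore exists once \(k=\dtb(I)\). Any solution leaves a copy of every
voter, so the projects in it form a suitable set \(D\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
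By Lemma~\ref{lem:find}, it suffices to treat a supplied set \(D\). For each
\(D'\subseteq D\), let \(X\) and \(\Pi\) be the voters and the pairs not
covered by \(D'\). Run the program of Appendix~\ref{app:tb} on \(I-D\) with
these sets. The three counts of \(W\subseteq P\setminus D\) are exactly
\(f(D'\cup W)-f(D')\) for \(f=\av,\cc,\pairs\). Keep the entries of cost at
most \(b-\cost(D')\) and add the scores of \(D'\). The \(2^{|D|}\) branches
together list all feasible score vectors.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eth}]
Take a \textsc{Vertex Cover} instance \((V,E,k)\) with \(E\ne\emptyset\) and
\(k\ge1\). Use \(V\) as the set of unit-cost projects and \(k\) as the budget.
Each edge is a voter approving its endpoints. Add \(h=\binom{|E|}2+1\) voters
who approve everything. If a nonempty outcome covers \(e\) edges, both
bridging scores lie between \(\binom h2+he\) and \(\binom h2+he+h-1\). Hence
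the score \(\binom h2+h|E|\) can be reached exactly when there is a vertex
cover of size at most \(k\). The set \(V\) is a VCI deletion set, so the
stated running time would contradict ETH.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:cons} and Corollary~\ref{cor:cons}}
\label{app:cons}
Find \(D\) by Lemma~\ref{lem:find}. The claimed bounds increase with \(d\), so
we may put \(d=|D|\). Theorem~\ref{thm:tb} handles \(d=0\), so assume
\(d\ge1\). Enumerate the funded subset \(D'\subseteq D\).

\paragraph{Describing the classes.}
The \emph{signature} of a voter set \(B\) is
\(\sigma(B)=\{p\in D':N_p\cap B\ne\emptyset\}\). A family of voter sets
\emph{generates} the finest partition of \(D'\) in which each nonempty
signature lies inside one block. For \(W\subseteq P\setminus D\), let
\(\pi(W)\) be the partition generated by the classes of \(W\).

Adding \(p\in D'\) joins exactly the classes whose signatures contain \(p\).
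So \(D'\cup W\) has two kinds of classes. Each class of \(W\) with empty
signature remains a class. For each block \(J\) of \(\pi(W)\), the classes
\(B\) of \(W\) with \(\emptyset\ne\sigma(B)\subseteq J\) merge into one class.
Denote its size by \(s_J(W)\).

\paragraph{Replacing squares by tangents.}
A \emph{guess} consists of \(D'\), a partition \(\pi\) of \(D'\), and an
integer \(t_J\in\{0,\dots,n\}\) for each \(J\in\pi\). Define
\[
 \psi(B)=
 \begin{cases}
  |B|^2&\text{if }\sigma(B)=\emptyset,\\
  2t_J|B|&\text{if }\emptyset\ne\sigma(B)\subseteq J\text{ for some }J\in\pi,\\
  0&\text{otherwise,}
 \end{cases}
\]
and let \(\Psi(W)\) be the sum of \(\psi\) over the classes of \(W\). The
squared class sizes of any outcome sum to \(2\,\cons+n\). Therefore, whenever
\(\pi(W)=\pi\),
\begin{equation}\label{eq:tangent}
 \Psi(W)-\sum_{J\in\pi}t_J^2
 =2\,\cons(D'\cup W)+n-\sum_{J\in\pi}\bigl(s_J(W)-t_J\bigr)^2.
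\end{equation}

\begin{lemma}\label{lem:guess}
For a fixed guess, in time \(2^{O(d\log d)}\poly(|I|)\) one can maximize
\(\Psi(W)\) over all \(W\subseteq P\setminus D\) with \(\pi(W)=\pi\) and
\(\cost(D'\cup W)\le b\), or decide that there is no such \(W\).
\end{lemma}
\begin{proof}
Run the program of Appendix~\ref{app:tb} on \(I-D\) with a different record.
It consists of
\[
 |O_K(W)|,\qquad \sigma(O_K(W)),\qquad \sum_{B\in\mathcal B_K(W)}\psi(B),
\]
and the partition generated by \(\mathcal B_K(W)\). For a single voter \(v\)
we have \(O_K=\emptyset\) and \(\mathcal B_K=\{\{v\}\}\), which determines the
record. To merge two records, add the numbers, unite the signatures, and take
the finest common coarsening of the partitions. Merging starts from zeros, the
empty signature, and the partition into singletons.

In the second case of Lemma~\ref{lem:recurrence}, the merged record determines
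the size and signature of \(B=(K\cap N_p)\cup O\), and hence \(\psi(B)\). In
both cases, therefore, the record in \(K\) is determined by the merged record,
and the same induction applies. Merging over the components of the approval
graph gives a cheapest \(W\) for each pair \((\Psi(W),\pi(W))\). Since
\(\psi(B)\le2n|B|\), there are at most \((n+1)\,2^d\,(2n^2+1)\,d^d\) records.
\end{proof}

\paragraph{Choosing the guesses.}
Try every \(D'\), every \(\pi\), and every step \(\Delta\in\{1,\dots,n\}\).
For each block \(J\), try all \(t_J=a\Delta\le n\) with integer
\(0\le a\le1+\sqrt{d/\varepsilon}\). Apply Lemma~\ref{lem:guess} to each
guess, and return the outcome \(D'\cup W\) with the largest \cons{} score. The
number of guesses is at most
\(2^d\,d^d\,n\,(3\sqrt{d/\varepsilon})^d\), which gives the running time.

\paragraph{Correctness.}
Write \(\OPT=\OPT_{\cons}\), and let \(D'\cup W^*\) be optimal, with
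\(D'\subseteq D\) and \(W^*\subseteq P\setminus D\). Put \(\pi=\pi(W^*)\),
\(s_J=s_J(W^*)\), and
\[
 \Delta=1+\Bigl\lfloor\sqrt{2\varepsilon\OPT/d}\Bigr\rfloor,\qquad
 t_J=\Delta\lfloor s_J/\Delta\rfloor.
\]
Since \(2\,\OPT<n^2\), we have \(\Delta\le n\). From
\(\binom{s_J}2\le\OPT\) we get \(s_J\le1+\sqrt{2\,\OPT}\), and so
\(s_J/\Delta\le1+\sqrt{d/\varepsilon}\). Hence this guess is tried. It
satisfies
\[
 \sum_{J\in\pi}(s_J-t_J)^2\le d(\Delta-1)^2\le2\varepsilon\OPT.
\]
Let \(W\) be the set found for this guess. Then \(\Psi(W)\ge\Psi(W^*)\).
Applying~\eqref{eq:tangent} to both sets gives
\[
 2\,\cons(D'\cup W)\ \ge\ 2\,\OPT-\sum_{J\in\pi}(s_J-t_J)^2
 \ \ge\ 2(1-\varepsilon)\OPT.
\]
This proves Theorem~\ref{thm:cons}.

\paragraph{Exact maximization.}
The first inequality shows that the guess \(t_J=s_J\) yields an optimum.
Trying all \(t_J\in\{1,\dots,n\}\) takes \(n^{|\pi|}\le n^d\) guesses for each
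\(D'\) and \(\pi\). For the second claim of Corollary~\ref{cor:cons}, remove
all projects with one supporter from the promised optimum. This changes no
class. Each block of \(\pi(W^*)\) now corresponds to a different class with
more than one voter. It is thus enough to try partitions with at most \(r\)
blocks. \qed

\section{Omitted Proofs for Unit-Cost Bicriteria Complexity}
\label{app:bicriteria}
\citet{neoh} prove membership in \(\Theta_2^P\) for \av{} and \cc{}, and in
\(\Sigma_2^P\) for \ejr{}, with arbitrary costs and thresholds. It remains to
prove hardness. All costs below are one, and \(\alpha=\beta=1\). A
\emph{private} voter of a project approves only that project.

\subsection{Proof of Theorem~\ref{thm:theta}}
We reduce from the following \(\Theta_2^P\)-complete problem \citep{hsv}.

\begin{tcolorbox}[title=\textsc{Vertex Cover Member}]
\textbf{Input.} A graph \((V,E)\) and a vertex \(v^*\in V\).
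\tcblower
\textbf{Question.} Does some vertex cover of minimum size contain \(v^*\)?
\end{tcolorbox}

We may assume \(E\ne\emptyset\). Let \(\tau\) be the minimum size of a vertex
cover. The budget is \(k=|V|+2\). The projects are the vertices and \(k\)
\emph{fillers}. For an outcome \(W\), let \(e(W)\) be the number of edges with
an endpoint in \(W\), and let \(f(W)\) be the number of fillers in \(W\). Let
\(\chi(W)\) be one if \(v^*\in W\) and zero otherwise. Put
\[
 \omega(W)=4e(W)+3f(W)+2\chi(W).
\]

\begin{lemma}\label{lem:omega}
Every feasible outcome maximizing \(\omega\) consists of a minimum vertex
cover and \(k-\tau\) fillers. It contains \(v^*\) if and only if the input is
a yes-instance.
\end{lemma}
\begin{proof}
A maximizer has size \(k\), since otherwise we could add a filler. So it
contains at least two fillers. Exchanging a filler for an endpoint of an
uncovered edge would increase \(\omega\), so \(W\cap V\) is a vertex cover.
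Hence \(\omega(W)=4|E|+3(k-|W\cap V|)+2\chi(W)\). Since \(3>2\), the cover has
minimum size, and it contains \(v^*\) whenever some minimum cover does.
\end{proof}

Both constructions have four voters for each edge, who approve its two
endpoints, and two private voters of \(v^*\). Each filler has three private
voters in the construction for \av{}, and one in the construction for \cc{}.
Call all these voters \emph{outer}, let \(r\) be their number, and put
\(h=3r^2\). Note that \(r\ge9\).

\paragraph{Approval Voting.}
Add a set \(H\) of \(h\) voters. Choose disjoint sets \(B_p\subseteq H\) so
that \(B_{v^*}=\emptyset\) and, for \(p\ne v^*\), the size \(|B_p|\) is the
number of outer supporters of \(p\). This is possible because there are at
most \(2k\le r\) projects. Let the voters in \(H\setminus B_p\) approve \(p\).
Every project other than \(v^*\) now has exactly \(h\) supporters, and \(v^*\)
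has more. The \av{} optima are thus the outcomes of size \(k\) that contain
\(v^*\).

Let \(|W|=k\). Two voters of \(H\) meet at most two of the sets \(B_p\), and
\(k\ge3\), so \(W\) covers every pair in \(H\). It covers exactly
\(\omega(W)\le r\) outer voters. Each of them forms a covered pair with at
least \(h-r\) voters of \(H\). Therefore
\[
 \binom h2+h\,\omega(W)-r^2\le\pairs(W)\le\cons(W)
 \le\binom h2+h\,\omega(W)+r^2.
\]
As \(h>2r^2\), every \(BR\) optimum of size \(k\) maximizes \(\omega\). Such
an optimum exists because \(BR\) is monotone. By Lemma~\ref{lem:omega}, a
common maximizer of \(BR\) and \av{} exists exactly for yes-instances.

\paragraph{Chamberlin--Courant.}
Add \(h\) voters who approve exactly the vertices, and \(3h\) voters who
approve exactly the fillers. Call an outcome \emph{mixed} if it contains a
vertex and a filler. With \(M=\binom h2+\binom{3h}2\), every mixed outcome
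satisfies
\begin{gather*}
 M+h\,\omega(W)\le\pairs(W)\le\cons(W)\le M+h\,\omega(W)+r^2,\\
 \cc(W)=4h+4e(W)+f(W)+2\chi(W).
\end{gather*}
Any other outcome covers at most \(3h+r<4h\) voters. Its bridging scores are
at most \(\binom{3h}2+3hr+r^2\), which is less than \(M\) because
\((h-1)/2\ge3r+1\). So all optima of \(BR\) and of \cc{} are mixed. The
maximizers of \(\omega\) are mixed as well, and \(h>r^2\). Hence every \(BR\)
optimum maximizes \(\omega\).

A \cc{} optimum \(W\) has size \(k\), and so contains at least two fillers.
Exchanging one of them for an endpoint of an uncovered edge, or for a missing
\(v^*\), would keep \(W\) mixed and increase \cc{}. Thus \(W\cap V\) is a
vertex cover containing \(v^*\), and
\[
 \OPT_{\cc}\le4h+4|E|+(k-\tau)+2.
\]
In a yes-instance, every \(BR\) optimum attains this bound by
Lemma~\ref{lem:omega}. In a no-instance, no \(BR\) optimum contains \(v^*\),
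so none maximizes \cc{}. \qed

\subsection{Proof of Theorem~\ref{thm:sigma}}
Like \citet{neoh}, we reduce from the following \(\Sigma_2^P\)-complete
problem \citep{rutenburg}. The use of edge voters and of two projects for each
vertex follows their construction.

\begin{tcolorbox}[title=\textsc{Min--Max Clique Deletion}]
\textbf{Input.} A graph \((V,E)\) and positive integers \(\kappa,\ell\).
\tcblower
\textbf{Question.} Does some set of exactly \(\ell\) vertices meet every
clique of size \(\kappa\)?
\end{tcolorbox}

We may assume \(\kappa\ge2\), \(\ell\le|V|\) and \(\binom\kappa2\le|E|\),
since the other cases are easy. Adding isolated vertices then preserves the
answer, so we may also assume \(L:=|V|-\kappa\ge3\). Let \(\Delta\ge1\) be the
maximum degree.

\paragraph{Construction.}
There are \(2L-1\) \emph{fixed} projects
\(z,a_1,\dots,a_{L-1},g_1,\dots,g_{L-1}\), and two projects \(s_v,t_v\) for
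each vertex \(v\). The budget is \(k=2L-1+\ell\).

Each edge is a voter, and \(E_v\) denotes the set of edges incident to \(v\).
For each vertex \(v\), add a set \(C_v\) of \(\Delta-|E_v|\) voters. Give each
\(s_v\) one private voter, and give each \(a_i\) and each \(g_i\) two. Let
\(r\) be the number of voters so far, and put \(u=r+2k+2\). Add two further
voter sets \(X\) and \(Z\) with
\[
 |X|=(L+1)u-\binom\kappa2,\qquad |Z|=ku-r-|X|.
\]
Both have at least \(u\) voters, because \(\binom\kappa2\le r<u\) and
\(k-L-1\ge2\). The total number of voters is \(n=ku\). The \emph{core} is
\(U=E\cup X\cup Z\cup\bigcup_vC_v\). Apart from private voters, the projects
have the following supporters:
\[
 z:\ U,\qquad a_i:\ E,\qquad g_i:\ X,\qquad
 s_v:\ E_v\cup C_v,\qquad t_v:\ X\cup(E\setminus E_v).
\]
For \(V'\subseteq V\), let \(W(V')\) consist of the fixed projects and
\(\{s_v:v\in V'\}\).

\begin{lemma}\label{lem:forced}
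For either bridging objective, the optima are exactly the outcomes \(W(V')\)
with \(|V'|=\ell\).
\end{lemma}
\begin{proof}
Suppose a feasible outcome omits \(z\). The voters in \(Z\) approve only
\(z\), so adding it gains at least \(\binom u2>ku=n\) pairs. If the budget is
now exceeded, remove a project that is not fixed. Since \(z\) covers all pairs
in the core, every pair that is lost contains the private voter of that
project, if it has one. Fewer than \(n\) pairs are lost. Thus every optimum
contains \(z\).

Consider an outcome that contains \(z\), together with \(n_a\) projects
\(a_i\), \(n_g\) projects \(g_i\), and \(n_s\) projects \(s_v\). Whichever
projects \(t_v\) it contains, its scores are
\begin{align*}
 \pairs&=\binom{|U|}2+(2|E|+1)n_a+(2|X|+1)n_g+\Delta n_s,\\
 \cons&=\binom{|U|+2n_a+2n_g+n_s}2.
\end{align*}
Each score is a strictly increasing function of an additive project weight.
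Since \(1\le\Delta\le|E|\le|X|\), each \(a_i\) and \(g_i\) weighs more than
each \(s_v\). The projects \(s_v\) have equal positive weight, and the
projects \(t_v\) have weight zero. The claim follows.
\end{proof}

Since \(n/k=u\), a coalition \(S\) and a commonly approved bundle \(T\)
violate \ejr{} exactly when \(|S|\ge u|T|\) and every voter in \(S\) approves
fewer than \(|T|\) funded projects. Under \(W(V')\), a voter in \(X\) approves
exactly \(L\) funded projects. An edge voter \(e\) approves exactly
\(L+|e\cap V'|\).

\paragraph{Forward direction.}
Let \(V'\) have size \(\ell\) and meet every \(\kappa\)-clique. By
Lemma~\ref{lem:forced}, \(W(V')\) maximizes \(BR\). Suppose \((S,T)\) violates
\ejr{}. Then \(T\) contains an unfunded project. This project is not of the
form \(s_v\), which has only \(\Delta+1<u\) supporters. So it is some \(t_v\),
and \(S\subseteq X\cup E\).

It follows that \(|T|\ge L+1\). Since \(|X|+|E|<(L+2)u\), we have
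\(|T|=L+1\). Hence \(|S|\ge|X|+\binom\kappa2\), so \(S\) contains at least
\(\binom\kappa2\) edges. Each of them approves at most \(L\) funded projects,
and therefore has no endpoint in \(V'\). As \(|E|<u\), the coalition also
meets \(X\).

An edge voter and a voter in \(X\) can share only \(z\) and projects \(t_v\).
Thus \(T\) contains \(t_v\) for at least \(L\) vertices \(v\), and the edges
in \(S\) avoid all these vertices. They lie within the at most \(\kappa\)
remaining vertices, so they form a \(\kappa\)-clique disjoint from \(V'\).
This contradicts the choice of \(V'\).

\paragraph{Reverse direction.}
Suppose a \(BR\) optimum satisfies \ejr{}. By Lemma~\ref{lem:forced}, it is
\(W(V')\) for some \(V'\) of size \(\ell\). If a \(\kappa\)-clique \(K\) were
disjoint from \(V'\), let \(S\) consist of \(X\) and the edges of \(K\), and
put \(T=\{z\}\cup\{t_v:v\notin K\}\). All of \(S\) approves \(T\). We have
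\(|T|=L+1\) and \(|S|=(L+1)u\), while every voter in \(S\) approves only \(L\)
funded projects. This would violate \ejr{}. Hence \(V'\) meets every
\(\kappa\)-clique. \qed

\end{document}
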